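# Overruling the Alarm: Minimax Fault Identification for Score-Based Multi-Stream Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-SCUSUM algorithm runs a Hyvärinen score-based CUSUM statistic on each stream, stops when one statistic reaches a threshold $b$, and declares that stream faulty. We keep the alarm time and ask which stream should be declared. Naming the alarming stream is asymptotically optimal if and only if every score increment equals the log-likelihood ratio. Otherwise false alarms have a recognizable distribution, and the alarm should sometimes be overruled. The minimax misidentification probability has order $be^{-b}$, $\sqrt b\,e^{-b}$ or $e^{-b}$, according to whether this false-alarm law is closer to the post-change law, equally close to both laws, or closer to the pre-change law. We find the exact constants in the first two regimes, and in all three when the number of streams grows. An explicit rule attains these limits, and a version using only scores also improves on min-SCUSUM.

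## I. Introduction

A system that monitors several data streams must detect a fault quickly and then say where it occurred. The min-CUSUM algorithm runs one CUSUM statistic per stream, stops when one reaches a threshold $b$, and names that stream. Warner and Fellouris [2] proved that its misidentification probability is $O(be^{-b})$, uniformly in the change point. Chen, Moushegian, Tarokh and Banerjee [1] replaced the log-likelihood ratios by differences of Hyvärinen scores. They proved a bound of the same order for the resulting min-SCUSUM algorithm.

The min-SCUSUM algorithm inherits its diagnosis rule from the likelihood setting. In this paper we ask whether the stream that raised the alarm is still the right one to name. We leave the stopping time untouched, so the delay and the false alarm rate do not change, and we optimize over all diagnosis rules.

The answer depends on what a false alarm looks like. Suppose a stream with pre-change density $f$ drives a CUSUM statistic with increment $Y$ to a high level by chance. The responsible observations then resemble a sample from $q=e^Yf$. For a log-likelihood ratio, $q$ is the post-change density $g$, so false alarms imitate true ones. For a Hyvärinen score, $q$ is in general a third density. A false alarm can then be recognized, and a stream whose statistic is far below the threshold may be the better explanation.

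Our contributions are the following.

- We determine the minimax misidentification probability at the min-SCUSUM alarm. It has a phase transition at $\mathrm{KL}(q\|g)=\mathrm{KL}(q\|f)$, beyond which the factor $b$ in the bounds of [1], [2] disappears (Theorem V.2).
- We prove that naming the alarming stream is asymptotically optimal for min-CUSUM. If even one increment differs from the log-likelihood ratio, this rule can be improved for every fault location simultaneously (Corollary V.4).
- We give a family of rules that run once, after the alarm. One member is asymptotically minimax, and another uses scores only (Theorem V.1).
- We solve the problem for a growing number of identical streams (Theorem V.5).

Section II states the problem, and Section III describes false alarms. Section IV defines the new rules, which are analyzed in Section V. Section VI evaluates the results for Gaussian streams. The longer proofs are in the appendices.

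### A. Related Work

The score-based CUSUM is due to Wu et al. [3] and builds on [4]. The closest results to ours are the upper bounds in [1] and [2], both of which fix the diagnosis rule. Other work on change diagnosis designs the stopping time together with the decision [5]–[8], also under misspecification [9]. The delay lost by a CUSUM with a general increment is discussed in [10]. Saha and Ramdas [11] also take the detector as given, but infer the time of the change. Hore and Ramdas [12] construct offline confidence sets for the stream that changed first. We know of no earlier determination of the minimax diagnosis at a given CUSUM-type alarm.

Two ideas that we use are classical. A random walk conditioned on a large excursion follows an exponentially tilted law [13], [14]. Summing over change points produces the Shiryaev–Roberts statistic, a device used for delay in [15].

## II. Problem Formulation

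There are $d\ge2$ streams, indexed by $\mathcal I=\{1,\dots,d\}$, with independent observations $X_{i,n}\in\mathbb R^m$. Stream $i$ has distinct, positive pre- and post-change densities $f_i$ and $g_i$. Under $P_{\nu,j}$, the observations $X_{j,n}$ with $n>\nu$ have density $g_j$, and all others have their pre-change density. Under $P_\infty$ nothing changes. We write $P_p$ and $\mathbb E_p$ for an i.i.d. sequence with density $p$. For a function $\phi$ applied to stream $i$, we write
$$\phi(s,t]=\sum_{n=s+1}^t\phi(X_{i,n}).$$

The Hyvärinen score is $S_H(x,p)=\frac12\|\nabla\log p(x)\|^2+\Delta\log p(x)$. The algorithm of [1] uses the increments
$$Y_i=\lambda_i\big(S_H(\cdot,f_i)-S_H(\cdot,g_i)\big),$$
where $\lambda_i>0$ is chosen so that $\mathbb E_{f_i}e^{Y_i}=1$. Starting from $Z_i(0)=0$, it sets
$$Z_i(n)=\big(Z_i(n-1)+Y_i(X_{i,n})\big)^+,\qquad T_i=\inf\{n:Z_i(n)\ge b\},\qquad T=\min_iT_i.$$
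It declares the *alarming stream* $A\in\arg\max_iZ_i(T)$. It is shown in [1] that $\mathbb E_\infty T\ge e^b/d$. We write $h_i=1/\mathbb E_\infty T_i$ for the false alarm rate of stream $i$. By Lemma A.1, $h_i\asymp e^{-b}$.

A *diagnosis rule* $D$ is any $\mathcal I$-valued, possibly randomized, function of the observations up to time $T$. We use the criterion of [1], [2]:
$$r_j(D)=\sup_{\nu\ge0}P_{\nu,j}(D\ne j\mid T>\nu),\qquad r(D)=\max_jr_j(D),\qquad r^*=\inf_Dr(D).$$
Our goal is to find $r^*$ as $b\to\infty$, and a rule that attains it. Constants and $o(1)$ terms may depend on the finitely many stream models and the functions attached to them. They never depend on $\nu$.

## III. The False-Alarm Law

**Definition III.1.** The *false-alarm law* of stream $i$ is the density $q_i=e^{Y_i}f_i$. With $\ell_i=\log(g_i/f_i)$, put
$$\mu_i=\mathbb E_{g_i}Y_i,\qquad K_i=\mathrm{KL}(g_i\|f_i),\qquad J_i=\mathrm{KL}(q_i\|f_i)=\mathbb E_{q_i}Y_i,\qquad V_i=\mathrm{Var}_{q_i}\ell_i,$$
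and
$$\kappa_i=\frac{\mathbb E_{q_i}\ell_i}{J_i}=1-\frac{\mathrm{KL}(q_i\|g_i)}{\mathrm{KL}(q_i\|f_i)}.$$

**Assumption III.2.** For every $i$, we have $\mathbb E_{f_i}e^{Y_i}=1$ and $\mu_i>0$. The law of $Y_i$ is non-arithmetic, and $Y_i$ and $\ell_i$ have finite second moments under $g_i$ and $q_i$.

This assumption holds throughout, and the proofs use no other property of $Y_i$. Under the regularity conditions of [4], $\mu_i=\lambda_iD_F(g_i\|f_i)$, where $D_F(g\|f)=\frac12\mathbb E_g\|\nabla\log(g/f)\|^2$ is the Fisher divergence. Note that $J_i,V_i>0$. Since $K_i-\mu_i=\mathrm{KL}(g_i\|q_i)$,
$$\mu_i\le K_i\quad\text{and}\quad\kappa_i\le1,\qquad\text{with equality in either if and only if }q_i=g_i.\tag{1}$$

Let $\sigma_i$ be the last zero of $Z_i$ before $T_i$. The *final excursion* of stream $i$ is $(X_{i,\sigma_i+1},\dots,X_{i,T_i})$. Define
$$M_i(\phi)=\max_{\sigma_i\le t<T_i}\phi(t,T_i],\qquad M_i=M_i(\ell_i).$$
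Thus $M_i$ is the log-likelihood evidence for a change that the final excursion carries. Let $\xi$ denote a standard normal variable.

**Lemma III.3.** Let $\phi$ have mean $a$ and finite variance $s^2$ under $q_i$. Under $P_\infty$, as $b\to\infty$:

(a) $M_i(\phi)^+/b\to a^+/J_i$ in $L^1$.

(b) If $a=0$, then $M_i(\phi)^+/\sqrt b$ is bounded in $L^2$ and converges in law to $s|\xi|/\sqrt{J_i}$.

(c) If $a<0$, then $\mathbb E_\infty M_i(\phi)^+=O(1)$.

*Proof.* See Appendix C. ∎

The leading term of the mean evidence in a false alarm is therefore
$$\Lambda_i(b)=\begin{cases}\kappa_ib,&\kappa_i>0,\\ \sqrt{2V_ib/(\pi J_i)},&\kappa_i=0,\\ 0,&\kappa_i<0.\end{cases}$$

## IV. The Audit Rule

For each stream, choose functions $v_i\in L^2(q_i)$ and $\psi_i\in L^2(g_i)$ such that
$$\mathbb E_{g_i}e^{v_i}\le1,\qquad\mathbb E_{f_i}e^{\psi_i}\le1,\qquad\theta_i:=\mathbb E_{g_i}\psi_i>0.\tag{2}$$
Sums of $v_i$ are evidence that an alarm is not genuine, and sums of $\psi_i$ are evidence of a change. Put $\gamma_i=1-\mathbb E_{q_i}v_i/J_i$.

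With $\varphi(y)=y+2\log(1+y)$ and $w_k=\lceil2b/\mu_k\rceil$, define
$$B_i=\max_{\sigma_i\le t<T_i}\big\{\varphi(b-Z_i(t))-v_i(t,T_i]\big\},\qquad W_k(n)=\max_{(n-w_k)^+\le t\le n}\psi_k(t,n].$$

**Definition IV.1 (Audit rule).** Set $\hat D=A$ if $B_A\ge\max_{k\ne A}W_k(T)$. Otherwise, take $\hat D\in\arg\max_{k\ne A}W_k(T)$.

The rule runs once per alarm. It reads the final excursion of the alarming stream and $O(b)$ observations of each other stream. The logarithmic term in $\varphi$ protects true alarms from being overruled. Three choices in (2) are of interest.

*1) Likelihood audit.* Take $v_i=Y_i-\ell_i$ and $\psi_i=\ell_i$, so that $\gamma_i=\kappa_i$ and $\theta_i=K_i$. We call this rule $D^*$. It needs no likelihood evaluations during monitoring.

*2) Approximate normalizing constants.* Suppose $|\hat\ell_i-\ell_i|\le\eta<K_i/2$. Take $v_i=Y_i-\hat\ell_i-\eta$ and $\psi_i=\hat\ell_i-\eta$. Then $\gamma_i\le\kappa_i+2\eta/J_i$ and $\theta_i\ge K_i-2\eta$.

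*3) Score audit.* The score of the false-alarm law is known, since $\nabla\log q_i=\nabla\log f_i+\nabla Y_i$. We can therefore apply the construction of [3] a second time, taking
$$v_i=\lambda_i'\big(S_H(\cdot,g_i)-S_H(\cdot,q_i)\big),\qquad\psi_i=Y_i.$$
For this choice we assume that $(g_i,q_i)$ satisfies the regularity conditions of [4], that $v_i\in L^2(q_i)$, and that some $\lambda_i'>0$ gives (2). Then $\theta_i=\mu_i$ and $\gamma_i=1-\lambda_i'D_F(q_i\|g_i)/J_i$. In particular, $\gamma_i<1$ whenever $q_i\ne g_i$.

## V. Analysis of Fault Identification

### A. Performance of the Audit Rule

**Theorem V.1.** For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $b$, all $d$ and all $j$,
$$r_j(\hat D)\le\frac{1+\varepsilon}{\theta_j}\sum_{i\ne j}h_i\,\mathbb E_\infty[B_i\vee\log d]+C_\varepsilon de^{-b}.\tag{3}$$
For fixed $d$, it follows that
$$r_j(\hat D)\le\frac b{\theta_j}\sum_{i\ne j}h_i\big(\gamma_i^++o(1)\big),$$
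and that $r_j(\hat D)=O(e^{-b})$ if $\gamma_i<0$ for all $i\ne j$.

*Proof.* Inequality (3) is proved in Appendix B. For $\sigma_i\le t<T_i$ we have $0<b-Z_i(t)\le b\wedge Y_i(t,T_i]$. Hence, for every $\delta>0$,
$$B_i\le M_i(Y_i-v_i)+2\log(1+b),\qquad B_i\le M_i\big((1+\delta)Y_i-v_i\big)+C_\delta.\tag{4}$$
The two functions in (4) have means $\gamma_iJ_i$ and $(\gamma_i+\delta)J_i$ under $q_i$. Apply Lemma III.3(a) to the first. If $\gamma_i<0$, apply Lemma III.3(c) to the second with $\delta<-\gamma_i$. ∎

### B. The Minimax Probability of Misidentification

Our main theorem shows that no rule does asymptotically better than $D^*$. Define
$$\Gamma_j=\frac1{K_j}\sum_{i\ne j}h_i\Lambda_i(b).$$

**Theorem V.2.** Fix $d$ and let $b\to\infty$.

(a) For every $j$, $r_j(D^*)\le(1+o(1))\Gamma_j+O(e^{-b})$.

(b) Every family of rules with $r(D)=O(be^{-b})$ satisfies $r_j(D)\ge(1-o(1))\Gamma_j$ for every $j$.

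(c) If $\max_i\kappa_i\ge0$, then
$$r^*\sim r(D^*)\sim\max_j\Gamma_j.$$
This has order $be^{-b}$ if $\max_i\kappa_i>0$, and order $\sqrt b\,e^{-b}$ if $\max_i\kappa_i=0$.

(d) If $\max_i\kappa_i<0$, then $r^*\asymp r(D^*)\asymp e^{-b}$.

*Proof.* See Appendix B. ∎

The formula has a simple reading. After a change in stream $j$, stream $i$ still raises false alarms at rate $h_i$. Such an alarm misleads the best rule only until stream $j$ has gathered more evidence than the false excursion carries. On average this takes about $\Lambda_i(b)/K_j$ steps.

The exponential rate $e^{-b}$ cannot be improved without changing $T$. In case (d) we determine the order of $r^*$, but not its constant. By Theorem V.1, this order is also attained when the log-normalizing constants are known only to a small fixed accuracy.

### C. Comparison with Naming the Alarming Stream

The bound of [1] is $r_j(A)\le(d-1)(1+1/\mu_j+o(1))be^{-b}$. For a comparison we need a two-sided estimate.

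**Lemma V.3.** For fixed $d$, $r_j(A)\sim(b/\mu_j)\sum_{i\ne j}h_i$.

*Proof.* See Appendix C. ∎

**Corollary V.4.** Fix $d$. If $Y_i=\ell_i$ almost everywhere for all $i$, then $r(A)\sim r^*$. Otherwise,
$$\limsup_{b\to\infty}\frac{r_j(D^*)}{r_j(A)}<1\qquad\text{for every }j.$$
The score audit satisfies the same strict inequality for $j$ whenever $q_i\ne g_i$ for some $i\ne j$.

*Proof.* In the first case $\kappa_i=1$ and $\mu_i=K_i$ for all $i$, so Theorem V.2(c) and Lemma V.3 give the claim. In general, Theorem V.1 and Lemma V.3 give
$$\frac{r_j(\hat D)}{r_j(A)}\le\frac{\mu_j}{\theta_j}\cdot\frac{\sum_{i\ne j}h_i\gamma_i^+}{\sum_{i\ne j}h_i}+o(1).$$
For $D^*$, both factors are at most 1 by (1). Suppose $q_k\ne g_k$. If $j=k$, the first factor is less than 1. If $j\ne k$, the second is bounded away from 1, because all the $h_i$ have the same order. For the score audit the first factor equals 1, and the same argument applies to the second. ∎

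### D. Many Streams

With many streams, the faulty one must also stand out from the unaffected streams that did not raise the alarm. This requires evidence of about $\log d$.

**Theorem V.5.** Let all streams have the same model, and drop the stream index. Suppose $d\to\infty$ and $\limsup(\log d)/b<1$. Then
$$r^*\sim r(D^*)\sim\frac{dh}K\times\begin{cases}\max\{\kappa b,\ \log d\},&\kappa\ne0,\\[2pt] \mathbb E\max\{|\xi|\sqrt{Vb/J},\ \log d\},&\kappa=0.\end{cases}$$

*Proof.* See Appendix B. ∎

## VI. Results for Gaussian Streams

All three regimes occur for a Gaussian mean shift. Fix $d$, let every stream have $f=\mathcal N(0,\Sigma)$ and $g=\mathcal N(\delta,\Sigma)$, and put $a_k=\delta^\top\Sigma^{-k}\delta$. Direct calculation gives
$$Y(x)=\lambda\,\delta^\top\Sigma^{-2}(x-\delta/2),\qquad\lambda=a_2/a_3,\qquad q=\mathcal N(\lambda\Sigma^{-1}\delta,\Sigma).$$
Hence
$$K=a_1/2,\qquad\mu=J=a_2^2/(2a_3),\qquad V=2K,\qquad\mathbb E_q\ell=2\mu-K.$$

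Let $\rho=\mu/K\in(0,1]$. This is the first-order delay efficiency of min-SCUSUM relative to min-CUSUM. Then $\kappa=2-1/\rho$, and Theorem V.2 and Lemma V.3 give
$$\frac{r^*}{r(A)}\longrightarrow(2\rho-1)^+.$$
So the factor $b$ disappears exactly when the detector is less than half efficient.

For a concrete family, take $\Sigma=\mathrm{diag}(c,1)$ and $\delta=(c,1)^\top$ with $c>1$. Then $\rho=4c/(1+c)^2$. The mean shift from $g$ to $q$ is $\frac{c-1}{c+1}(-c,1)^\top$, which has the same efficiency $\rho$. The score audit, calibrated by $\mathbb E_ge^v=1$, therefore has $\mathbb E_qv=\rho\,\mathrm{KL}(q\|g)=\rho(K-\mu)$. This gives $\gamma=\rho$. Thus scores alone reduce the error by a factor that is unbounded as $c$ grows.

| $c$ | $\rho$ | Score audit: bound on $\limsup r(\hat D)/r(A)$ | $r^*/r(A)$ |
|---|---|---|---|
| $3$ | $3/4$ | $3/4$ | $\to1/2$ |
| $3+2\sqrt2$ | $1/2$ | $1/2$ | $\sim\sqrt{2/(\pi b)}$ |
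| $19$ | $0.19$ | $0.19$ | $\asymp1/b$ |

## Appendix A: Properties of the Final Excursion

We use the following standard facts. Here $S_n$ is a random walk started at 0. In (F3)–(F5), its steps have mean $a$ and finite variance $s^2$.

- **(F1)** For independent real variables, events that are monotone in the same direction are positively correlated. Events that are monotone in opposite directions are negatively correlated (Harris's inequality [17]).
- **(F2)** If $\mathbb Ee^{S_1}\le1$, then $P(\sup_nS_n\ge x)\le e^{-x}$.
- **(F3)** $\sum_nP(|S_n-na|\ge\varepsilon n)<\infty$ for every $\varepsilon>0$ [18].
- **(F4)** If $a<0$, then $\mathbb E\sup_nS_n<\infty$ [16]. If $a=0$, then $\max_{k\le n}S_k/\sqrt n$ converges in law to $s|\xi|$ [19].
- **(F5)** If $a>0$, the mean number of visits to any interval of length $y$ is at most $C(1+y)$. The first passage time $\tau_b$ to $[b,\infty)$ satisfies $\tau_b/b\to1/a$ in $L^1$ and $\tau_b=b/a+O_P(\sqrt b)$. For non-arithmetic steps, the overshoot $S_{\tau_b}-b$ converges in law [16].

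Fix $\zeta<1$ that bounds $\int\sqrt{f_iq_i}$ and $\int\sqrt{f_ig_i}$ for all $i$, and put $F_i(t)=P_\infty(T_i>t)$. When treating one stream we drop its index, except on $T_i$. For the walk $Y(0,n]$, let $\tau_b$ and $\chi_b$ be the first passage time and overshoot at $b$. Let $U$ be the event that $\tau_b<\infty$ and $Y(0,n]>0$ for $1\le n\le\tau_b$.

**Lemma A.1.**

(i) For all $s,t,x$, we have $P_\infty(Z(t)\ge x\mid T_i>s)\le e^{-x}$. Consequently,
$$P_\infty(T_i=t\mid T_i>s)\le e^{-b}\quad(t>s),\qquad F(t-k)\le(1-e^{-b})^{-k}F(t)\quad(k\le t).$$

(ii) Put $\omega_b=e^{-\chi_b}1_U$. Then $\liminf_b\mathbb E_q\omega_b>0$ and $h\asymp e^{-b}$. For every function $\Psi\ge0$ of the final excursion,
$$\mathbb E_\infty\Psi=\frac{\mathbb E_q[\omega_b\,\Psi(X_1,\dots,X_{\tau_b})]}{\mathbb E_q\omega_b}.$$

(iii) Uniformly over such functions with $0\le\Psi\le b^2$, over $\nu\ge0$ and over $t\ge b^2$,
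$$P_\infty(T_i-\nu\le\Psi\mid T_i>\nu)\le(1+o(1))\,h\,\mathbb E_\infty\Psi+Ce^{-b},\tag{5}$$
$$\mathbb E_\infty[\Psi;T_i=t]\ge(1-o(1))\,hF(t)\,(\mathbb E_\infty\Psi-1).\tag{6}$$

The case $s=t$ of the first bound in (i) appears in [1], [2].

*Proof.* (i) The event $\{Z(t)\ge x\}$ is increasing in the increments, and $\{T_i>s\}$ is decreasing. Apply (F1), and then apply (F2) to the reversed walk. Taking $x=b$ gives the two consequences.

(ii) Markov's inequality gives $P_f(Y(0,n]>0)\le\zeta^n$ and $P_q(Y(0,n]\le0)\le\zeta^n$. By (F1), both
$$u_\infty:=P_f\big(Y(0,n]\le0\text{ for all }n\big)\quad\text{and}\quad P_q(U)$$
are at least $\prod_{n\ge1}(1-\zeta^n)>0$. Since $\chi_b$ is tight under $P_q$, we get $\liminf\mathbb E_q\omega_b>0$. A change of measure gives
$$\mathbb E_f[\Psi;U]=e^{-b}\,\mathbb E_q[\omega_b\Psi],$$
where $\Psi$ is evaluated at $(X_1,\dots,X_{\tau_b})$. In particular, $p:=P_f(U)\asymp e^{-b}$.

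Let $u(t)=P_\infty(Z(t)=0,\,T_i>t)$. Decomposing according to the last zero,
$$\mathbb E_\infty[\Psi;T_i=t]=\sum_{k=1}^tu(t-k)\,\mathbb E_f[\Psi;U,\tau_b=k].\tag{7}$$
Summing over $t$ gives $p\sum_tu(t)=1$ and the formula for $\mathbb E_\infty\Psi$.

We claim that, uniformly in $t$,
$$u_\infty F(t)\le u(t)\le(1+o(1))\,F(t)\,(u_\infty+C\zeta^t).\tag{8}$$
The lower bound follows from (F1). For the upper bound, let $s=t\wedge\lceil b\rceil$. The event defining $u(t)$ implies that $T_i>t-s$, and also that $Y(t-k,t]\le0$ for all $k\le s$. These two events are independent, and the second has probability at most $u_\infty+\sum_{k>s}\zeta^k$. Part (i) and $\zeta^s\le\zeta^t+\zeta^b$ now give (8). Summing (8) over $t$ shows that $h\sim u_\infty p\asymp e^{-b}$.

(iii) By (7), the left side of (5) equals
$$\sum_{1\le n\le b^2}\ \sum_{k\le\nu+n}\frac{u(\nu+n-k)}{F(\nu)}\,P_f(U,\tau_b=k,\Psi\ge n).$$
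We have $F(\nu+n-k)/F(\nu)\le(1-e^{-b})^{-k}$ and $P_f(U,\tau_b=k)\le\zeta^k$. The terms with $k>b^2$ therefore total $o(e^{-b})$. By (8), the other terms total at most
$$(1+o(1))\Big(u_\infty\mathbb E_f[\Psi;U]+Cp\sum_{t\ge0}\zeta^t\Big).$$
Since $\mathbb E_f[\Psi;U]=p\,\mathbb E_\infty\Psi$, this proves (5).

By (7) and (8), the left side of (6) is at least $u_\infty F(t)\,\mathbb E_f[\Psi;U,\tau_b\le b^2]$. Removing the restriction $\tau_b\le b^2$ changes this expectation by at most $b^2\sum_{k>b^2}\zeta^k=o(p)$. This proves (6). ∎

## Appendix B: Proofs of the Main Theorems

### A. Proof of Inequality (3)

Fix $\nu$ and $j$, and let $\bar P=P_{\nu,j}(\cdot\mid T>\nu)$. The streams remain independent under $\bar P$, each being conditioned on its own event $\{T_k>\nu\}$.

Let $k\ne j$ and $n>\nu$. Before conditioning, $W_k(n)$ is independent of $\{T_k>(\nu-w_k)^+\}$. So (F2) and Lemma A.1(i) give, for large $b$ and all real $x$,
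$$\bar P(W_k(n)\ge x)\le\frac{F_k((\nu-w_k)^+)}{F_k(\nu)}\,e^{-x}\le2e^{-x}.\tag{9}$$

*Step 1: a correct alarm is overruled.* Conditioning on stream $j$ and using (9),
$$\bar P(A=j,\hat D\ne j)\le2d\,\bar{\mathbb E}e^{-B_j}.$$
For $t\ge\nu$, optional stopping and (2) show that $e^{v_j(t,T_j]}$ has conditional mean at most 1 given the data up to time $t$, on the event $\{T_j>t\}$.

On $\{\sigma_j\le\nu\}$, take $t=\nu$ in the definition of $B_j$. Splitting according to $k<b-Z_j(\nu)\le k+1$ and using Lemma A.1(i),
$$\bar{\mathbb E}[e^{-B_j};\sigma_j\le\nu]\le\bar{\mathbb E}e^{-\varphi(b-Z_j(\nu))}\le\sum_{k\ge0}e^{-(b-k-1)}\frac{e^{-k}}{(1+k)^2}\le Ce^{-b}.$$
On $\{\sigma_j=t\}$ with $t>\nu$, we have $Z_j(t)=0$, $T_j>t$ and $B_j\ge b-v_j(t,T_j]$. Moreover, $Z_j(t)=0$ implies $Y_j(\nu,t]\le0$. Hence, by (F3),
$$\bar{\mathbb E}[e^{-B_j};\sigma_j>\nu]\le e^{-b}\sum_{t>\nu}\bar P\big(Y_j(\nu,t]\le0\big)\le Ce^{-b}.$$
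Step 1 thus contributes at most $Cde^{-b}$.

*Step 2: a wrong alarm is not corrected.* Fix $i\ne j$, put $\theta'=\theta_j/(1+\varepsilon)$, and define
$$N_n=\big\{\psi_j(\nu,\nu+n]\le n\theta'\big\}\cup\big\{Y_j(\nu,\nu+n-1]\le(n-1)\mu_j/2\big\}.$$
By (F3), $\sum_n\bar P(N_n)\le C_\varepsilon$.

Suppose that $A=i$, $\hat D\ne j$ and $T_i=\nu+n$, and that $N_n$ fails. Since $T_j\ge\nu+n$, we have $Y_j(\nu,\nu+n-1]<b$, which forces $n\le w_j$. Therefore $W_j(T)>n\theta'$. Since $\hat D\ne j$, either $B_i$ or some $W_k(T)$ with $k\ne i,j$ also exceeds $n\theta'$.

So on $\{A=i,\hat D\ne j,T_i=\nu+n\}$, one of the following holds:

1. $N_n$ occurs.
2. $n\theta'>\log d$, and $W_k(\nu+n)>n\theta'$ for some $k\ne i,j$.
3. $n\le\Psi:=\min\{w_j,\ (B_i\vee\log d)/\theta'\}$.

The first two events are independent of stream $i$, and $\bar P(T_i=\nu+n)\le e^{-b}$. Summed over $n$, they contribute at most
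$$e^{-b}\Big(C_\varepsilon+\sum_{n:\,n\theta'>\log d}2de^{-n\theta'}\Big)\le C_\varepsilon'e^{-b}.$$
By (5), the third contributes at most $(1+o(1))h_i\mathbb E_\infty[B_i\vee\log d]/\theta'+Ce^{-b}$. All these bounds are uniform in $\nu$. Summing over $i$ and adjusting $\varepsilon$ proves (3). ∎

### B. A Lower Bound for Every Rule

Assume $\limsup(\log d)/b<1$, so that $b^2=o(\mathbb E_\infty T)$. Define the Shiryaev–Roberts statistics and associated measures
$$R_j(t)=\sum_{\nu=0}^{t-1}e^{\ell_j(\nu,t]},\qquad Q_j(G)=\frac{\mathbb E_\infty[R_j(T);G]}{\mathbb E_\infty T}.$$
Since $P_{\nu,j}(T>\nu)=P_\infty(T>\nu)$, a change of measure gives
$$Q_j(D\ne j)=\frac{\sum_\nu P_{\nu,j}(D\ne j,\,T>\nu)}{\sum_\nu P_\infty(T>\nu)}\le r_j(D).\tag{10}$$

The next lemma, proved in Appendix C, concerns a stream that has not raised an alarm.

**Lemma B.1.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for large $b$, all $0\le x\le b$ and all $t\ge b^2$,
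$$\mathbb E_\infty[R_j(t);\,T_j>t,\,R_j(t)\le e^x]\ge F_j(t)\Big(\frac{(1-\varepsilon)x}{K_j}-C_\varepsilon\Big)^+,\tag{11}$$
$$\mathbb E_\infty[R_j(t);\,T_j>t]\ge F_j(t)\,\frac{(1-\varepsilon)b}{\mu_j}.\tag{12}$$

For $i\ne j$, put
$$\Phi_i=b\wedge\max\{M_i-\log b,\ \log d\},\qquad G_{ij}=\big\{T_i<T_k\text{ for all }k\ne i,\ R_j(T)\le e^{\Phi_i}\big\}.$$
Condition on stream $i$ and apply (11). This gives
$$\mathbb E_\infty[R_j(T);G_{ij}]\ge\sum_{t\ge b^2}\ \prod_{k\ne i}F_k(t)\ \mathbb E_\infty\Big[\Big(\frac{(1-\varepsilon)\Phi_i}{K_j}-C_\varepsilon\Big)^+;\,T_i=t\Big].$$
Now apply (6), and note that $\sum_{t\ge b^2}\prod_kF_k(t)\sim\mathbb E_\infty T$. After adjusting $\varepsilon$ and $C_\varepsilon$,
$$Q_j(G_{ij})\ge h_i\Big(\frac{1-\varepsilon}{K_j}\,\mathbb E_\infty\Phi_i-C_\varepsilon\Big).$$

On $G_{ij}$ we have $R_i(T)\ge e^{M_i}$, and hence $R_j(T)\le R_i(T)/b+d$. Therefore
$$Q_j(G_{ij},D=j)\le\frac{Q_i(D=j)}b+\frac{d\,P_\infty(G_{ij},D=j)}{\mathbb E_\infty T}.$$
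For fixed $j$ the events $G_{ij}$ are disjoint. Combining the last two displays with (10), every rule $D$ satisfies
$$r_j(D)+\frac1b\sum_{i\ne j}Q_i(D=j)+\frac{d\,P_\infty(D=j)}{\mathbb E_\infty T}\ \ge\ \sum_{i\ne j}h_i\Big(\frac{1-\varepsilon}{K_j}\,\mathbb E_\infty\Phi_i-C_\varepsilon\Big).\tag{13}$$

It remains to compare the expectations in (3) and (13). From now on $B_i$ refers to $D^*$, for which $Y_i-v_i=\ell_i$.

If $\kappa_i\ge0$, then $\log b=o(\Lambda_i)$. Also $\mathbb E_\infty(M_i-b)^+=o(\Lambda_i)$, by Lemma III.3(a) when $0<\kappa_i\le1$ and by Lemma III.3(b) when $\kappa_i=0$. Together with (4), this gives
$$\mathbb E_\infty[B_i\vee\log d]-o(\Lambda_i)\le\mathbb E_\infty[M_i\vee\log d]\le\mathbb E_\infty\Phi_i+o(\Lambda_i).\tag{14}$$
If $\kappa_i<0$, then (4) and Lemma III.3(c) give
$$\mathbb E_\infty[B_i\vee\log d]-O(1)\le\log d\le\mathbb E_\infty\Phi_i.\tag{15}$$

### C. Proof of Theorem V.2

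For fixed $d$ and $\kappa_i\ge0$, Lemma III.3 gives $\mathbb E_\infty[M_i\vee\log d]\sim\Lambda_i$. Part (a) follows from (3), (14) and (15).

In part (b) we may assume $\Gamma_j>0$, in which case $e^{-b}=o(\Gamma_j)$. By (10), the second term on the left of (13) is at most $d\,r(D)/b=O(e^{-b})$. The third is at most $d^2e^{-b}$. So (13) and (14) give (b).

Part (c) follows by applying (b) to rules with $r(D)\sim r^*$. These satisfy the hypothesis of (b) because of (a).

For (d), it remains to show that $r^*\ge ce^{-b}$ for some $c>0$. By (10), every rule satisfies
$$2r(D)\ge Q_1(D\ne1)+Q_2(D\ne2)\ge\frac{\mathbb E_\infty[R_1(T)\wedge R_2(T)]}{\mathbb E_\infty T}.$$
The denominator is at most $1/h_1\le Ce^b$.

To bound the numerator, condition on $T\ge t$ and on the observations at time $t$. By Lemma A.1(i), stream $i$ then alarms at time $t$ with probability at most $e^{Y_i(X_{i,t})-b}$. Summing over $i$ and $t$, we obtain for every measurable set $H$ and every $k$,
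$$P_\infty(X_{k,T}\in H)\le e^{-b}\,\mathbb E_\infty[T]\int_H\big(q_k+(d-1)f_k\big).$$
Take $H=\{\ell_k<-L\}$. For a large constant $L$, the right side is at most $1/4$ for $k=1,2$. Since $R_k(T)\ge e^{\ell_k(X_{k,T})}$, the numerator is at least $e^{-L}/2$. ∎

### D. Proof of Theorem V.5

Average (13) over $j$. By (10),
$$\sum_j\sum_{i\ne j}Q_i(D=j)=\sum_iQ_i(D\ne i)\le d\,r(D).$$
Also $\sum_jP_\infty(D=j)=1$ and $1/\mathbb E_\infty T\le de^{-b}$. Every rule therefore satisfies
$$\Big(1+\frac1b\Big)r(D)+de^{-b}\ge(d-1)h\Big(\frac{1-\varepsilon}K\,\mathbb E_\infty\Phi-C_\varepsilon\Big).$$
Compare this with (3), using (14), (15) and $\log d\to\infty$. If $\kappa<0$, both $r^*$ and $r(D^*)$ are asymptotic to $(dh/K)\log d$. If $\kappa\ge0$, both are asymptotic to $(dh/K)\,\mathbb E_\infty[M\vee\log d]$.

By Lemma III.3, the Wasserstein-1 distance from $M^+$ to $\kappa b$ is $o(b)$ when $\kappa>0$. Its distance to $|\xi|\sqrt{Vb/J}$ is $o(\sqrt b)$ when $\kappa=0$. Since $x\mapsto x\vee\log d$ is 1-Lipschitz, the stated formulas follow. ∎

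## Appendix C: Proofs of the Remaining Lemmas

### A. Proof of Lemma III.3

By Lemma A.1(ii), the law of the final excursion has a uniformly bounded density with respect to the $P_q$-law of $(X_1,\dots,X_{\tau_b})$. Except for the limit in law, it therefore suffices to prove the claims under $P_q$ for $M=\max_{0\le t<\tau_b}\phi(t,\tau_b]$.

*Part (a) and the moment bound in (b).* We have
$$|M^+-a^+\tau_b|\le2\max_{n\le\tau_b}|\phi(0,n]-an|.$$
By Doob's inequality and Wald's second identity, the right side has second moment at most $16s^2\mathbb E_q\tau_b=O(b)$. Both claims now follow from (F5).

*The limit in (b).* Put $l=\lfloor\sqrt b\rfloor$ and $n_b=\lfloor b/J-b^{3/4}\rfloor$, and define
$$M'=\max_{l\le t\le n_b}\phi(t,n_b],\qquad U'=\{Y(0,n]>0\text{ for }1\le n\le l\}.$$
These are independent. By (F4) and time reversal, $M'/\sqrt b$ converges in law to $s|\xi|/\sqrt J$.

With probability tending to one, $n_b<\tau_b\le n_b+2b^{3/4}$. Kolmogorov's inequality on $[0,l]$ and on $[n_b,n_b+2b^{3/4}]$ then gives $M^+-M'=o_P(\sqrt b)$. Also,
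$$P_q(U\triangle U')\le P_q(\tau_b<l)+\sum_{n>l}\zeta^n\to0.$$
Finally, $b-Y(0,n_b]\to\infty$ in probability. By (F5), $\mathbb E_q[e^{-\chi_b}\mid X_1,\dots,X_{n_b}]$ converges in probability to a constant $c_0>0$.

For every bounded Lipschitz function $\Theta$, it follows that
$$\mathbb E_q\big[\omega_b\,\Theta(M^+/\sqrt b)\big]=c_0\,P_q(U')\,\mathbb E_q\Theta(M'/\sqrt b)+o(1).$$
Dividing by the same identity with $\Theta=1$ proves the limit under $P_\infty$.

*Part (c).* For $x\ge0$, let $\eta_x=\inf\{n\ge1:\phi(0,n]>x\}$. On $\{\tau_b=k\}$ we have $Y(0,k-1]<b\le Y(0,k]$. Reversing the first $k$ observations gives
$$P_q(M>x)\le\sum_{k\ge1}P_q\big(\eta_x\le k,\ b\le Y(0,k]<b+Y(X_1)\big).$$
By the strong Markov property at $\eta_x$ and (F5), this is at most $C\,\mathbb E_q[1+Y(X_1)^+;\,\eta_x<\infty]$. Integrating over $x$,
$$\mathbb E_qM^+\le C\,\mathbb E_q\Big[\big(1+Y(X_1)^+\big)\Big(\phi(X_1)^++\sup_{n\ge1}\phi(1,n]\Big)\Big].$$
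The supremum is independent of $X_1$ and is integrable by (F4). The right side is thus finite, and it does not depend on $b$. ∎

### B. Proof of Lemma B.1

The left side of (11) equals
$$\sum_{\nu<t}P_{\nu,j}\big(T_j>t,\ R_j(t)\le e^x\big).$$
Keep the terms with $t-\nu\le n_0:=\lfloor(1-\varepsilon)x/K_j\rfloor$. In each, condition on $T_j>\nu$, an event of probability at least $F_j(t)$.

Under this conditioning, $Z_j(\nu)$ and $R_j(\nu)$ are tight, uniformly in $\nu$ and large $b$. For $Z_j(\nu)$ this is Lemma A.1(i). For $R_j(\nu)$ it follows from
$$\mathbb E_\infty\Big[\sqrt{R_j(\nu)}\,\Big|\,T_j>\nu\Big]\le\sum_{k=1}^\nu\frac{F_j(\nu-k)}{F_j(\nu)}\,\zeta^k\le\sum_{k\ge1}\Big(\frac\zeta{1-e^{-b}}\Big)^k\le C.$$

Recall that $\mu_j\le K_j$. By the strong law, with probability tending to one as $x\to\infty$, all the sums $\ell_j(s,s']$ and $Y_j(s,s']$ with $\nu\le s\le s'\le\nu+n_0$ are at most $(1-\varepsilon/2)x$. On that event,
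$$\max_{\nu\le s\le t}Z_j(s)\le Z_j(\nu)+(1-\varepsilon/2)x,\qquad R_j(t)\le\big(R_j(\nu)+n_0\big)e^{(1-\varepsilon/2)x}.$$
Since $x\le b$, tightness shows that each retained term is at least $(1-\varepsilon)F_j(t)$ once $x$ exceeds a constant $x_\varepsilon$. Smaller $x$ are absorbed by $C_\varepsilon$. Adjusting $\varepsilon$ gives (11).

For (12), repeat the argument with $x=b$ and $n_0=\lfloor(1-\varepsilon)b/\mu_j\rfloor$, omitting the conditions on $\ell_j$ and $R_j$. ∎

### C. Proof of Lemma V.3

Let $n_1=\lceil(1+\varepsilon)b/\mu_j\rceil$, and let $\bar P$ be as in Appendix B. For $i\ne j$, independence and Lemma A.1(i) give
$$\bar P(A=i)\le\bar P(T_i-\nu\le n_1)+e^{-b}\sum_{n>n_1}\bar P\big(Y_j(\nu,\nu+n-1]<b\big).$$
By (5) and (F3), this is at most $(1+o(1))h_in_1+C_\varepsilon e^{-b}$.

Conversely, (10) and (12), followed by (6) with the constant function $\Psi=(1-\varepsilon)b/\mu_j$, give
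$$r_j(A)\ge\sum_{i\ne j}Q_j\big(T_i<T_k\text{ for all }k\ne i\big)\ge(1-\varepsilon-o(1))\,\frac b{\mu_j}\sum_{i\ne j}h_i.$$
Letting $\varepsilon\to0$ completes the proof. ∎
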